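# Alternating projections complete a low-rank matrix as soon as the data determine it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study alternating projections between the matrices of rank at most $s$ and the matrices with prescribed values on a random set of entries. The iteration starts from zero and uses no step size, trimming, regularization or resampling. When the rank, coherence and condition number are bounded, we show that it converges linearly to the unknown $n\times n$ matrix, at a rate of the order predicted by the angle between the two sets at the solution. For matrices with bounded random factors the resulting threshold is exact. If the entries are revealed in random order, then with probability tending to one the algorithm succeeds from the moment that every row and column contains $s$ entries. One entry earlier the problem has infinitely many solutions. For $s\ge2$, nuclear norm minimization still fails at that moment.

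## 1 Introduction

A simple way to fill in the missing entries of a low-rank matrix is to set them to zero, truncate the singular value decomposition, restore the known entries, and repeat. Statisticians know this as the EM algorithm for principal components, or as hard-impute [22, 25]. It is the method of alternating projections between an affine set and a rank constraint set.

Luke [20] used the prox-regularity of the rank constraint set to prove local linear convergence of alternating projections at strongly regular intersections. Other local results appear in [2, 17, 19]. He distinguished the *micro-regularity* of the intersection, which governs the rate, from *macro-regularity* properties such as restricted isometry, which give global convergence [4]. He left open how large the region of convergence is, and what might replace restricted isometry. Matrix completion is the standard problem in which restricted isometry fails, since a matrix of rank one can vanish on every observed entry.

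We show that for an incoherent matrix sampled at random, regularity at the solution already brings the starting point zero into the region of convergence (Theorem 4.2). The regularity required is very weak. A few rows may have only $s$ observed entries, and the linear systems that determine those rows may be badly conditioned. For matrices with random factors, the algorithm therefore succeeds at exactly those sample sizes for which the solution is unique (Theorem 4.7). The convex surrogate needs strictly more data (Proposition 4.8).

For bounded rank, order $n\log n$ random entries are necessary [7], and they suffice for a trimmed and regularized gradient method [15]. Recent work obtains optimal or nearly optimal dependence on rank and coherence, both for the nuclear norm [11, 27] and for specially designed nonconvex methods [6, 23]. Those results allow growing rank, which ours do not, but they give the sample size only up to constant or logarithmic factors. Uniqueness of completions is related to rigidity in [24]. Sharp thresholds for rigidity and identifiability are proved in [18, 10].

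The closest algorithmic result is that of Ding and Chen [8] on singular value projection [14]. That method multiplies the correction by the inverse of the sampling probability, and its analysis requires every row to be sampled in nearly the expected way. We know of no earlier recovery theorem for unmodified alternating projections from $O(n\log n)$ entries, and of no earlier proof that an efficient algorithm succeeds at the exact moment of uniqueness.

Our proof borrows three ideas. Leave-one-out sequences come from [1, 8, 21], the use of the spectrum of the sampling graph comes from [15], and the separate treatment of vertices of low degree is classical in random graphs [5]. The difficulty here is that the problem is far from strongly convex at the threshold. Poorly observed rows stay wrong long after the others have nearly converged, and they keep disturbing their neighbors. We use prox-regularity in place of strong convexity, and show that each such disturbance stays local and has bounded total energy.

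## 2 Notation

All matrices are real. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{op}$ for the operator norm and $|\cdot|$ for the Euclidean norm of a vector. Row $i$ of a matrix $F$ is $F_i$. Let
$$S:=\{x\in\mathbb R^{n\times n}\mid \operatorname{rank}x\le s\}.$$
The projection $P_S$ truncates the singular value decomposition. The unknown matrix $\bar x=\bar U\bar\Sigma\bar V^T$ has rank $s$ and satisfies
$$\sigma_s(\bar x)=n,\qquad \sigma_1(\bar x)\le\Lambda n,\qquad |\bar U_i|^2\le\Lambda/n,\qquad|\bar V_j|^2\le\Lambda/n\tag{2.1}$$
for a fixed $\Lambda$. The first condition is only a normalization. The third implies $s\le\Lambda$.

Let $\Omega$ be the set of observed entries and $\chi$ its indicator matrix. Let $Q$ be the operator that sets the entries outside $\Omega$ to zero. The data set and its projection are
$$M:=\{y\mid Qy=Q\bar x\},\qquad P_Mx=x+Q(\bar x-x).$$

We regard the rows and columns as the $2n$ vertices of a bipartite graph with edge set $\Omega$, and write $u\sim v$ for adjacency. For a vertex $v$, the vector $x_v$ is the corresponding row or column of $x$, and $Q_v$ is the coordinate projection onto the neighbors of $v$. Every definition or statement made for rows applies to columns by transposition.

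The number
$$\lambda_i:=n\,\lambda_{\min}\Big(\sum_{j\sim i}\bar V_j\bar V_j^T\Big)$$
measures how well row $i$ is determined once the row space is known. Let $\lambda$ be the minimum of $\lambda_v$ over all vertices. Throughout, $p\in(0,1]$ is the sampling probability, $d:=np\ge\frac12\log n$, and $\eta\in(0,\frac12]$ is fixed.

**Definition 2.1** (micro-regular sample). A vertex is *weak* if $\lambda_v<\eta d$, and *strong* otherwise. The sample $\Omega$ is *micro-regular* if

1. $\lambda\ge n^{-0.01}$;
2. there are at most $n^{0.01}$ weak vertices;
3. no two weak vertices are joined by a path of length at most $\log n/(3\log d)$.

The next facts follow, in order, from Chernoff's inequality, from [3, Corollary 3.12 and Remark 3.13] (see also [9]), and from the matrix Chernoff inequality [26].

**Proposition 2.2** (random samples). *Let each entry be observed independently with probability $p$. There are an absolute constant $C$ and a constant $C_1=C_1(\Lambda)$ such that, for large $n$, with probability at least $1-n^{-7}$:*

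1. *every degree is at most $Cd$;*
2. *$\|\chi-p\mathbf 1\mathbf 1^T\|_{op}\le C\sqrt d$;*
3. *if $d\ge C_1\log n$, then $\lambda\ge d/2$.*

The first statement gives $\lambda=O(d)$. The second gives, for any vectors $f_i,g_j$ in a Euclidean space,
$$\Big|\sum_{i,j}(\chi_{ij}-p)\langle f_i,g_j\rangle\Big|\le C\sqrt d\,\Big(\sum_i|f_i|^2\Big)^{1/2}\Big(\sum_j|g_j|^2\Big)^{1/2}.\tag{2.2}$$

In Section 3 and in the lemmas of Section 4.1 we assume that $\Omega$ is micro-regular and has the three properties of Proposition 2.2. Let $\mathcal W$ be the set of weak vertices, and put
$$\theta:=(|\mathcal W|/n)^{1/2},\qquad\varepsilon:=(\log d)^{-1/4}.$$
Either $\theta=0$, or $d\le C_1\log n$ and $\theta\le n^{-0.49}$. Weak vertices are not adjacent and have no common neighbors.

A constant $K$ depending only on $\Lambda$ and $\eta$ will be fixed in Section 4.1. The symbols $C$, $c$, $\lesssim$ and $o(\cdot)$ may depend on $\Lambda$, $\eta$ and $K$. They are uniform in everything else, and $n$ is always large. We say explicitly when a constant does not depend on $K$.

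## 3 Properties of rank constraint sets under sampling

We begin with a quantitative form of the prox-regularity studied in [20].

**Lemma 3.1** (prox-regularity). *Let $x=U\Sigma V^T$ have rank $s$, and suppose that $U^TN=0$ and $NV=0$. Then for every $x'\in S$,*
$$|\langle N,x'\rangle|=|\langle N,x'-x\rangle|\le\frac{\|N\|_{op}}{2\sigma_s(x)}\|x'-x\|^2.$$

*Proof.* We may assume $N\neq0$. For $t=\pm\sigma_s(x)/\|N\|_{op}$ we have $x\in P_S(x+tN)$. Expand $\|tN\|^2\le\|x+tN-x'\|^2$. ∎

The iterates grow gradually from zero, so we compare them with multiples of $\bar x$. For $x\in S$ and a *level* $\gamma\in(0,1]$, put
$$z:=x-\gamma\bar x,\qquad w_v:=\frac{|z_v|}{\gamma\sqrt n},\qquad\delta:=\frac{\|z\|}{\gamma n}.$$
Let $\Pi$ and $\bar\Pi$ be the orthogonal projections onto the row spaces of $x$ and $\bar x$. Put $\alpha_i:=\|Q_i(\Pi-\bar\Pi)\|$.

**Lemma 3.2** (row spaces). *If $\delta\le\frac12$, then $\sigma_s(x)\ge\gamma n/2$ and, with constants depending only on $\Lambda$,*
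$$\|\Pi-\bar\Pi\|\lesssim\delta,\qquad\sqrt n\,|(\Pi-\bar\Pi)e_j|\lesssim w_j+\delta,\qquad\alpha_i^2\lesssim p\delta^2+\frac1n\sum_{j\sim i}w_j^2.\tag{3.1}$$

*Proof.* The first claim is Weyl's inequality. Write $\Pi-\bar\Pi=\Pi(I-\bar\Pi)-(I-\Pi)\bar\Pi$. From $\gamma\bar x(I-\Pi)=-z(I-\Pi)$ we get $\|(I-\Pi)\bar\Pi\|\le\delta$. From $x(I-\bar\Pi)=z(I-\bar\Pi)$ we get $\|\Pi(I-\bar\Pi)\|\le2\delta$ and
$$\sigma_s(x)|\Pi(I-\bar\Pi)e_j|\le|ze_j|+\|z\|\,|\bar\Pi e_j|.$$
Since $|\bar\Pi e_j|^2\le\Lambda/n$, the first two estimates follow. The third follows from the second by summing squares over $j\sim i$. ∎

**Definition 3.3** (balanced matrices). A matrix $x\in S$ is *balanced* at level $\gamma$ if $\delta\le\varepsilon$ and, for every vertex $v$,
$$w_v\le2K,\qquad\sum_{u\sim v}w_u^2\le\varepsilon d.$$
We also call $x=0$ balanced at level $0$, with $\delta=w_v=0$ and $\Pi=\bar\Pi$.

By (3.1), a balanced matrix $x=U\Sigma V^T$ satisfies
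$$|U_i|+|V_j|\lesssim n^{-1/2},\qquad|x_{ij}|\lesssim\gamma,\qquad\alpha_v=o(\sqrt p).\tag{3.2}$$
Let $i$ be strong, and let $Q_i'$ be obtained from $Q_i$ by discarding at most two neighbors. For $f$ in the row space of $x$ we have $|Q_i'f|\ge|Q_i'\bar\Pi f|-\alpha_i|f|$. Hence
$$|Q_i'f|^2\ge\tfrac12\eta p|f|^2.\tag{3.3}$$

**Lemma 3.4** (one step). *Let $x$ be balanced at level $\gamma$, and put $\gamma^+:=\gamma+p(1-\gamma)$. Let $y=P_Mx+e$ with $\|e\|_{op}\lesssim\sqrt d$. Then $x^+=P_Sy$ is unique. With $N:=y-x^+$ and $z^+:=x^+-\gamma^+\bar x$, we have*
$$\sigma_s(x^+)\ge\tfrac12\gamma^+n,\qquad\|N\|_{op}+\|z^+-z\|\lesssim\sqrt d+d\delta,\qquad\|x^+-x\|\lesssim d.$$

*Proof.* By (2.2) and (3.2), $\|(Q-p)(\bar x-x)\|_{op}\lesssim\sqrt d$. Thus
$$y=(1-p)x+p\bar x+e'=\gamma^+\bar x+(1-p)z+e',\qquad\|e'\|_{op}\lesssim\sqrt d.$$
Since $\gamma^+n\ge d$, the second expression gives $\sigma_s(y)\ge\gamma^+n/2$.

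For $\gamma>0$, the matrix $(1-p)x+p\bar x$ differs from a multiple of $x$ by $pz/\gamma$. For $\gamma=0$ it has rank $s$. Hence $\|N\|_{op}=\sigma_{s+1}(y)\lesssim\sqrt d+d\delta=o(d)$, which also gives uniqueness.

Finally, $z^+-z=-pz+e'-N$ has rank at most $3s$, and $x^+-x=z^+-z+p(1-\gamma)\bar x$. ∎

The next lemma shows that the sample controls the difference of two balanced matrices away from the weak vertices. Let $\mathcal W'$ be $\mathcal W$ with at most one vertex added, and put $\theta':=(|\mathcal W'|/n)^{1/2}$. A superscript $\circ$ on an $n\times s$ matrix deletes the rows indexed by $\mathcal W'$. The operator $Q^\circ$ keeps the observed entries with neither end in $\mathcal W'$.

**Lemma 3.5** (strong vertices). *Let $x=U\Sigma V^T$ and $x'=U'\Sigma'V'^T$ be balanced at levels at least $\frac12$. Put*
$$\Delta:=x-x',\quad\hat U:=(I-UU^T)U',\quad\hat V:=(I-VV^T)V',\quad F:=\Delta V,\quad G:=-\hat V\Sigma'.$$
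*Then $\Delta=FV^T+U'G^T$, $\|\Delta\|^2=\|F\|^2+\|G\|^2$, and*
$$\tfrac14\eta p\big(\|F^\circ\|^2+\|G^\circ\|^2\big)\le\|Q^\circ\Delta\|^2+Cp\theta'^2\|\Delta\|^2.\tag{3.4}$$
*Moreover,*
$$n\big(\|\hat U\|+\|\hat V\|\big)\lesssim\|\Delta\|,\qquad n\big(\|\hat U^\circ\|+\|\hat V^\circ\|\big)\lesssim p^{-1/2}\|Q^\circ\Delta\|+\theta'\|\Delta\|.\tag{3.5}$$

*Proof.* The decomposition is $\Delta=\Delta VV^T+\Delta(I-VV^T)$. By (3.3), applied to rows and to columns,
$$\|Q^\circ(FV^T)\|^2+\|Q^\circ(U'G^T)\|^2\ge\tfrac12\eta p\big(\|F^\circ\|^2+\|G^\circ\|^2\big).$$
Apply (2.2) to the vectors $F_i\otimes U'_i$ and $V_j\otimes G_j$ with $i,j\notin\mathcal W'$. This gives
$$\langle Q^\circ(FV^T),U'G^T\rangle=p\operatorname{tr}\big(F^{\circ T}U'^\circ G^{\circ T}V^\circ\big)+O(\sqrt d/n)\|F^\circ\|\|G^\circ\|.$$
Since $G^TV=0$, the product $G^{\circ T}V^\circ$ is minus the contribution of the deleted rows. Its norm is therefore $O(\theta'\|G\|)$. As $\sqrt d/n=o(p)$, Young's inequality gives (3.4). This proves (3.5) for $\hat V$, and transposition proves it for $\hat U$. ∎

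**Proposition 3.6** (error bound and contraction). *If $x$ is balanced at a level at least $\frac12$, then*
$$\|Q(x-\bar x)\|^2\gtrsim\frac\lambda n\|x-\bar x\|^2.\tag{3.6}$$
*If $x^+=P_SP_Mx$ is also balanced at such a level, then*
$$\|x^+-\bar x\|\le(1-c\lambda/n)\|x-\bar x\|.$$

*Proof.* Apply Lemma 3.5 to the ordered pair $(\bar x,x)$ with $\mathcal W'=\mathcal W$. It gives $E:=\bar x-x=F\bar V^T+UG^T$. For a weak row $i$,
$$\frac\lambda n|F_i|^2\le|Q_i\bar VF_i|^2\lesssim|Q_iE_i|^2+\frac1n\sum_{j\sim i}|G_j|^2.$$
The neighborhoods of the weak rows are disjoint and consist of strong vertices. Sum over these rows and use (3.4), $\lambda\lesssim d$ and $\theta^2/\lambda=o(1)$. We obtain
$$\|E\bar V\|^2=\|F\|^2\le C\frac n\lambda\|QE\|^2+o(\|E\|^2).$$
The same bound holds for $\|\bar U^TE\|^2$. The remaining block of $E$ is $(I-\bar U\bar U^T)UG^T$, whose norm is $O(\delta\|E\|)$. This proves (3.6).

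Next put $y=P_Mx$ and $N=y-x^+$. Then
$$\|E\|^2-\|QE\|^2=\|y-\bar x\|^2=\|x^+-\bar x\|^2+\|N\|^2-2\langle N,\bar x\rangle.$$
By (3.6), it suffices to show that $\langle N,\bar x\rangle=o(\|QE\|^2)$. The definition of the projections gives
$$\|Q(x^+-\bar x)\|\le\|N\|\le\|QE\|,\qquad\|x^+-x\|\le2\|QE\|.$$
Apply Lemma 3.5 to $(x^+,\bar x)$ and put $H:=\hat U\bar\Sigma\hat V^T$. Since $N$ is normal to $S$ at $x^+$,
$$\langle N,\bar x\rangle=\langle N,H\rangle=\langle QE,QH\rangle-\langle x^+-x,H\rangle.$$
The matrix $H$ is also normal at $x^+$, and $\|H\|_{op}=o(n)$. The last term is therefore $o(\|QE\|^2)$ by Lemma 3.1.

For the other term, note that $|H_{ij}|\lesssim n|\hat U_i||\hat V_j|$ and that every edge has a strong end. Also $\sum_{j\sim i}|\hat V_j|^2\le\alpha_i^2=o(p)$, and likewise for columns. Hence
$$\|QH\|^2\le o(p)\,n^2\big(\|\hat U^\circ\|^2+\|\hat V^\circ\|^2\big)=o(\|QE\|^2).$$
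The last step uses (3.5), then (3.6) for $x^+$, and $d\theta^2/\lambda=o(1)$. ∎

## 4 Alternating projections for matrix completion

By Proposition 3.6, it remains to show that the iterates stay balanced.

### 4.1 Convergence from zero

**Algorithm 4.1** (alternating projections). Set $x^0=0$, and for $k=0,1,2,\dots$ choose $x^{k+1}\in P_S(P_Mx^k)$.

**Theorem 4.2** (convergence for micro-regular samples). *Fix $\Lambda$ and $\eta$. There are $C,c>0$ such that the following holds for large $n$. Let $\bar x$ satisfy (2.1), and let each entry be observed independently with probability $p\ge(\log n)/(2n)$. Outside an event of probability at most $n^{-6}$, if $\Omega$ is micro-regular, then all projections in Algorithm 4.1 are single-valued and*
$$\|x^k-\bar x\|\le C(1-c\lambda/n)^k\|\bar x\|\qquad\text{for all }k\ge0.$$
*If $np\ge C_1\log n$, micro-regularity need not be assumed, and $\lambda/n\ge p/2$.*

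Perturbing one row or column of $\bar x$ in its least determined direction gives equality of the two sides of (3.6). So $\lambda/n$ is, up to a constant, the squared sine of the angle between $M$ and $S$ at $\bar x$.

The proof rests on four lemmas. We give $x^k$ the level $\gamma_k:=1-(1-p)^k$, and write $z^k$, $w_{v,k}$, $\delta_k$, $\alpha_{v,k}$ for the associated quantities. In a single step we drop the index $k$ and mark step $k+1$ with $+$. Put
$$c_0:=\eta/20,\qquad k_0:=\lceil1/p\rceil,\qquad k_1:=\lfloor\varepsilon^3n\rfloor,\qquad k_2:=\lfloor n^{1.02}\rfloor.$$
Note that $\gamma_k\asymp kp$ for $k\le k_0$, and $\gamma_k\ge\frac12$ for $k\ge k_0$.

**Lemma 4.3** (total error). *If $x^0,\dots,x^k$ are balanced, then*
$$\delta_l\lesssim d^{-1/2}e^{-c_0lp}+\theta\qquad(l\le k+1).\tag{4.1}$$

*Proof.* With $N=P_Mx-x^+$ we have
$$z^++N=z-Qz+(1-\gamma)(Q-p)\bar x.\tag{4.2}$$
Take the inner product with $z^+$, which has rank at most $2s$. Lemmas 3.1 and 3.4 give, for $l\le k$,
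$$\big(1-o(p/\gamma_{l+1})\big)\|z^{l+1}\|\le\|z^l-Qz^l\|+C\sqrt d\,(1-p)^l.$$
For $l<k_0$ the factor on the left is $1-o(1/(l+1))$. Induction gives $\|z^l\|\le2C\sqrt d\,l$ for $l\le k_0$, and so $\delta_l\lesssim d^{-1/2}$.

For $l\ge k_0$, apply Lemma 3.5 to $(x^l,\gamma_l\bar x)$. Each row of $F$ and $G$ has norm $O(\sqrt n)$, so
$$\|Qz^l\|^2\ge\tfrac14\eta p\|z^l\|^2-Cp\theta^2n^2.$$
By Young's inequality,
$$\|z^{l+1}\|^2\le(1-\tfrac18\eta p)\|z^l\|^2+Cpn^2\big(\theta^2+d^{-1}e^{-2lp}\big).$$
Summing this recursion gives (4.1). ∎

Each row of the iterate undergoes its own alternating projections, between a fixed affine set and a moving row space. To state the resulting estimates we need some notation.

Let $\mathcal A$ be the adjacency matrix of the graph induced on the strong vertices. For a strong vertex $v$ with a weak neighbor, let $q_{v,l}$ be $1/d$ times the absolute value of $z^l$ on the edge joining them. For other strong vertices let $q_{v,l}=0$. On sequences indexed by $l\ge k_0$, define
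$$(\mathcal T\xi)_l:=p\sum_{m=k_0}^{l-1}(1-\tfrac14\eta p)^{l-1-m}\xi_m.$$
This positive operator has norm at most $4/\eta$ on $\ell^2$ and on $\ell^\infty$. It maps $e^{-c_0lp}$ to a sequence bounded by a constant multiple of $e^{-c_0lp}$.

**Lemma 4.4** (one row). *There are $K_0$ and $K_1$, depending only on $\Lambda$ and $\eta$, with the following properties. Let $k\le k_2$, let $x^0,\dots,x^k$ be balanced, and put $J_v:=\sum_{l\le k}\alpha_{v,l}^2$. Then for every vertex $v$,*
$$w_{v,k+1}\le K_0\Big(1+\frac{\alpha_{v,k+1}}{\sqrt p}+\sqrt{J_v}\Big),\qquad\sum_{l\le k}|Q_vz^l_v|^2\lesssim n(1+J_v).\tag{4.3}$$
*If $x^{k+1}$ is also balanced, then for strong $v$ and $k_0\le l\le k+1$,*
$$w_{v,l}\le K_1e^{-c_0lp}+C\theta+C\big(\mathcal T(d^{-1}\mathcal Aw+q)\big)_{v,l}.\tag{4.4}$$

*Proof.* For row $i$ put $f:=\Pi z_i$ and $g:=(\bar\Pi-\Pi)\bar x_i$, so that $z_i=f-\gamma g$. By (3.1), with constants depending only on $\Lambda$,
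$$|g|\lesssim\delta\sqrt n,\qquad|Q_ig|\lesssim\alpha_i\sqrt n,\qquad|g_j|\lesssim w_j+\delta.$$
Apply $\Pi^+$ to row $i$ of (4.2). This gives
$$f^+=\Pi^+(f-Q_iz_i)+h,\qquad h:=(1-\gamma)\Pi^+(Q_i-p)\bar x_i-\gamma\Pi^+g.\tag{4.5}$$

We have $\Pi g=0$. By Lemma 3.4,
$$\|\Pi^+(I-\Pi)\|\le\|x^+-x\|/\sigma_s(x^+)\lesssim p/\gamma^+.$$
Also $\|\Pi^+Q_i\|\le\|\bar\Pi Q_i\|+\alpha_i^+$. Hence, with $C_\Lambda$ independent of $K$,
$$|h|\le p\sqrt n\,\Big(C_\Lambda(1-\gamma)\big(1+\alpha_i^+/\sqrt p\big)+C\delta\Big).\tag{4.6}$$

Since $f-Q_iz_i=(I-Q_i)f+\gamma Q_ig$, equation (4.5) gives
$$|f^+|\le\big(|f|^2-|Q_if|^2+\gamma^2|Q_ig|^2\big)^{1/2}+|h|.$$
As $f^0=0$, induction and the triangle inequality yield
$$\Big(|f^{k+1}|^2+\sum_{l\le k}|Q_if^l|^2\Big)^{1/2}\le\Big(\sum_{l\le k}\gamma_l^2|Q_ig^l|^2\Big)^{1/2}+\sum_{l\le k}|h^l|.$$
Now $\sum_{l\le k}p(1-\gamma_l)=\gamma_{k+1}$, and $\alpha_{i,l}\le\sqrt p$ for $l\le k$. By (4.1) and $k\le k_2$, we also have $\sum_{l\le k}p\delta_l=o(\gamma_{k+1})$. Both parts of (4.3) follow.

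If $i$ is strong, let $Q_i'$ project onto its strong neighbors and write
$$f-Q_iz_i=(I-Q_i')f+\gamma Q_i'g-(Q_i-Q_i')z_i.$$
Use (3.3) for the first term, and $|\Pi^+e_j|\lesssim n^{-1/2}$ for the other two. Then
$$\frac{|f^+|}{\sqrt n}\le(1-\tfrac14\eta p)\frac{|f|}{\sqrt n}+2C_\Lambda p(1-\gamma)+Cp\big(\delta+d^{-1}(\mathcal Aw)_i+q_i\big).$$
By (4.3), $|f^{k_0}|\le3K_0\sqrt n$. Sum the recursion from $k_0$, and use (4.1) and $w_i\le2|f|/\sqrt n+C\delta$. This proves (4.4). The constant $K_1$ is independent of $K$ because the exponential term in (4.1) carries the factor $d^{-1/2}$. ∎

We now fix $K:=4K_0+K_1+\Lambda^2+1$ and put $\varphi_k:=e^{-c_0kp}+d^{-1/2}$. The property to be proved by induction is
$$w_{v,k}\le K\quad\text{and}\quad\sum_{u\sim v,\ u\text{ strong}}w_{u,k}^2\le\varepsilon^2d\,\varphi_k^2\qquad\text{for every }v.\tag{A$_k$}$$
If (A$_0$), …, (A$_k$) hold, then $x^0,\dots,x^k$ are balanced, by Lemma 4.3.

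Suppose in addition that $k\ge k_0$ and $d\le n^{0.6}$. Lemma 3.4 then gives $\|z^{k+1}-z^k\|^2\lesssim d=o(n)$. Consequently
$$w_{v,k+1}\le K+o(1),\qquad\sum_{u\sim v}w_{u,k+1}^2\lesssim\varepsilon^2d,\tag{4.7}$$
and $x^{k+1}$ is balanced as well.

For a row $i$, let $x'^k$ be the iterates obtained when all observations in row $i$ are discarded. Ties are resolved by a fixed measurable rule. These iterates vanish in row $i$ and are independent of the edges at $i$. Primes denote their errors at level $\gamma_k$. Let $D^k$ be $x^k-x'^k$ with row $i$ set to zero, and put
$$L_k:=\|D^k\|^2-\tfrac12\|QD^k\|^2\ \ge\ \tfrac12\|D^k\|^2.$$

**Lemma 4.5** (deleting a row). *Suppose that $d\le n^{0.6}$, that (A$_0$), …, (A$_k$) hold, and that $\|D^k\|^2\le\varepsilon^2\gamma_k^2n$. Then*
$$\|D^{k+1}\|^2\le\|D^k\|^2+\frac{C\sqrt d}{\gamma_{k+1}n}\big(\|D^{k+1}\|^2+|x_i^{k+1}|^2\big).\tag{4.8}$$
*If $k\ge k_0$, then also $L_{k+1}\le L_k+C$.*

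*Proof.* The hypotheses imply that $x'$ is balanced with $\delta'\lesssim d^{-1/2}$. In row $i$ this uses $w_i'\le\Lambda^{3/2}\le K$. Discarding the observations in row $i$ changes $P_Mx'$ by a matrix of norm $O(\sqrt d)$. Lemma 3.4 therefore applies to both sequences. The parts $N,N'$ removed by truncation have operator norm $O(\sqrt d)$.

Outside row $i$ we have $D^++N-N'=D-QD$. In row $i$ we have $N_i\perp x_i^+$ and $N'_i=x_i'^+=0$. Taking the inner product with $D^+$ gives
$$\|D^+\|^2\le\|D\|^2-\|QD\|^2+2\langle N,x'^+\rangle+2\langle N',x^+\rangle.\tag{4.9}$$
Put $\Delta:=x^+-x'^+$. Since $\|\Delta\|^2=\|D^+\|^2+|x_i^+|^2$, Lemma 3.1 proves (4.8).

Let $k\ge k_0$. By (4.7) and (4.8), $\|D^+\|^2=o(n)$. Hence $x'^+$ is balanced and $\|\Delta\|^2\lesssim n$.

Take $\mathcal W'=\mathcal W\cup\{i\}$, and let $N_*$ be the block of $N$ with both indices in $\mathcal W'$. We claim that $\|N_*\|_{op}\lesssim1$. If $\mathcal W$ is empty, so is the block. Otherwise write $N=Q(\bar x-x)-(x^+-x)$. The first term has at most one nonzero entry in the block, and that entry is bounded. The second splits as $(x^+-x)\Pi^++(x^+-x)(I-\Pi^+)$. The first summand has its rows in the row space of $x^+$, and the other has its columns in the column space of $x$. By (3.2), their blocks have norm $O(\theta'\|x^+-x\|)=O(\theta'd)=o(1)$. This proves the claim.

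Apply Lemma 3.5 to $(x^+,x'^+)$. Since $\langle N,x'^+\rangle=\langle N,\hat U\Sigma'\hat V^T\rangle$,
$$\begin{aligned}|\langle N,x'^+\rangle|&\lesssim n\sqrt d\,\big(\|\hat U^\circ\|\|\hat V\|+\|\hat U\|\|\hat V^\circ\|\big)+n\|N_*\|_{op}\|\hat U\|\|\hat V\|\\&\lesssim\frac{\|QD^+\|\,\|\Delta\|}{\sqrt n}+(1+\theta'\sqrt d)\frac{\|\Delta\|^2}n.\end{aligned}$$
As $\theta'\sqrt d\lesssim1$, we obtain $|\langle N,x'^+\rangle|\le\frac18\|QD^+\|^2+C$. The same argument applies to $\langle N',x^+\rangle$. Substitution in (4.9) completes the proof. ∎

**Lemma 4.6** (independence). *With probability at least $1-n^{-7}$, the following holds for every deleted vertex $v$, every $1\le k\le n$, and every power of two $b\in[1/n,n]$:*
$$\delta'_k\le b\,d^{-1/4}\quad\Longrightarrow\quad\sum_{u\sim v}\min(w'_{u,k},b)^2\le\varepsilon^3b^2d.$$

*Proof.* This lemma does not use the standing assumptions on $\Omega$. Condition on all edges not incident to $v$. After division by $b^2$, the sum has independent terms in $[0,1]$. Under the premise, its mean is at most $d\delta_k'^2/b^2\le\sqrt d$. Chernoff's inequality bounds the probability of failure by
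$$\big(e/(\varepsilon^3\sqrt d)\big)^{\varepsilon^3d}\le\exp(-\tfrac13\varepsilon^3d\log d)\le n^{-20},$$
because $\varepsilon^3\log d\to\infty$. Take a union bound. ∎

For a column $j$ with $w_j\le b$, we have
$$w_j\le\min(w_j',b)+\frac{|De_j|+|x_{ij}|}{\gamma\sqrt n}.$$
So, whenever the premise of Lemma 4.6 holds,
$$\sum_{j\sim i,\ w_j\le b}w_j^2\lesssim\varepsilon^3b^2d+\frac{\|D\|^2+|Q_ix_i|^2}{\gamma^2n}.\tag{4.10}$$

*Proof of Theorem 4.2.* We work on the events of Proposition 2.2 and Lemma 4.6, and prove (A$_k$) for all $k\le k_2$. The case $k=0$ is trivial. Assume it up to some $k<k_2$.

First suppose that $d>n^{0.6}$. Then $\theta=0$ and $\alpha_{v,l}\lesssim\delta_l$. By (4.1), $\alpha_{v,k+1}=o(\sqrt p)$ and $J_v\lesssim1/(dp)=o(1)$. Thus (4.3) gives $w_{v,k+1}\le K$. Also
$$\sum_{u\sim v}w_{u,k+1}^2\le n\delta_{k+1}^2\le\varepsilon^2d\varphi_{k+1}^2.$$
This proves (A$_{k+1}$).

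In Steps 1–3 we assume $d\le n^{0.6}$. By (3.1), (4.1) and the induction hypothesis,
$$\sum_{l\le\min(k,k_1)}\alpha_{v,l}^2\lesssim\sum_{l\le\min(k,k_1)}\Big(p\delta_l^2+p\varepsilon^2\varphi_l^2+\frac1n\Big)=o(1).\tag{4.11}$$

*Step 1: $k<k_0$.* In this range we add to the induction hypothesis that $\|D^l\|^2\le\varepsilon^3n(lp)^2$ for every deleted vertex and every $l\le k$.

Put $b_0:=\max(K,\max_vw_{v,k+1})$. By (4.1), $b_0\le\sqrt n$. Let $b\in[b_0,2b_0)$ be a power of two. The coefficient in (4.8) is $O(d^{-1/2}/(k+1))$, and $|x_i^{k+1}|^2\lesssim b_0^2\gamma_{k+1}^2n$. Since $d^{-1/2}=o(\varepsilon^3)$ and $(k+1)^2-k^2\ge k+1$, we obtain
$$\|D^{k+1}\|^2\le(b_0/K)^2\varepsilon^3n\big((k+1)p\big)^2.$$

It follows that $\delta'_{k+1}\lesssim d^{-1/2}+b/\sqrt n$, so (4.10) applies at step $k+1$. It gives
$$\sum_{u\sim v}w_{u,k+1}^2\lesssim\varepsilon^3b_0^2d,\qquad\text{and hence}\qquad\alpha_{v,k+1}=o(b_0\sqrt p).$$
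By (4.3) and (4.11), $\max_vw_{v,k+1}\le2K_0+o(b_0)$. This forces $b_0=K$. The last two displays now give (A$_{k+1}$) and the added hypothesis.

*Step 2: $k_0\le k<k_1$.* By (4.7), $x^{k+1}$ is balanced. Equations (4.3) and (4.11) give $w_{v,k+1}\le K$ for all $v$.

For $l\le k$, the Cauchy–Schwarz inequality gives $d^{-1}(\mathcal Aw)_{v,l}\lesssim\varepsilon\varphi_l$. Also $q_{v,l}\lesssim1/d$ and $\theta=o(\varphi_l)$. Thus (4.4) improves the bound at strong vertices to
$$w_{v,k+1}\le K\varphi_{k+1}.$$

Step 1 gives $L_{k_0}\le4\varepsilon^3n$. Repeated use of Lemma 4.5 gives
$$\|D^l\|^2\le2(4\varepsilon^3n+Cl)\lesssim\varepsilon^3n\qquad(k_0\le l\le k+1),$$
and this bound maintains the hypothesis of that lemma at each step.

Choose a power of two $b\in[K\varphi_{k+1},2K\varphi_{k+1})$. Since $d\le n^{0.6}$,
$$\delta'_{k+1}\lesssim\delta_{k+1}+n^{-1/2}=o(bd^{-1/4}).$$
Therefore (4.10) gives
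$$\sum_{u\sim v,\ u\text{ strong}}w_{u,k+1}^2\lesssim\varepsilon^3d\varphi_{k+1}^2+\varepsilon^3+p.$$
As $d\varphi_{k+1}^2\ge1$, this proves (A$_{k+1}$).

*Step 3: $k_1\le k<k_2$.* This step is deterministic. Again $x^{k+1}$ is balanced. Put $\beta_l:=e^{-c_0lp}+\theta$. On the strong vertices, (4.4) gives
$$w\le C\beta+C\mathcal Tq+C\mathcal T(\mathcal A/d)w.\tag{4.12}$$
The operators $\mathcal T$ and $\mathcal A$ are positive and commute.

Write $|\xi|_1$ for the $\ell^1$ norm. For $\xi\ge0$, Proposition 2.2 gives
$$|\mathcal A\xi|\lesssim\sqrt d\,|\xi|+dn^{-1/2}|\xi|_1,\qquad|\mathcal A\xi|_1\lesssim d|\xi|_1.$$
Hence
$$|(\mathcal A/d)^m\xi|\le C^m\big(d^{-m/2}|\xi|+n^{-1/2}|\xi|_1\big).\tag{4.13}$$

Let $m_1:=\lceil\log n/\log d\rceil$. By (4.13) and symmetry, each row of $(\mathcal A/d)^{m_1}$ has norm at most $C^{m_1}n^{-1/2}$. The vector $w_{\cdot,l}$ has norm at most $\sqrt{2n}\,\delta_l\lesssim\sqrt n\,\beta_l$. Iterating (4.12) $m_1$ times therefore gives
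$$w\le C^{m_1}\beta+\sum_{m<m_1}C^{m+1}\mathcal T^{m+1}(\mathcal A/d)^mq.\tag{4.14}$$
Since $k_1p\sim\varepsilon^3d\gg m_1$, we have $C^{m_1}e^{-c_0lp}\le e^{-c_0lp/2}$ for $l\ge k_1$. If there are no weak vertices, then $q=0$ and $\theta=0$, and (A$_{k+1}$) follows.

Otherwise $d\le C_1\log n$ and $C^{m_1}=n^{o(1)}$. Fix any vertex $v$ and put $m_0:=\log n/(6\log d)$. At most one weak vertex lies within distance $m_0$ of $v$. Call it $i$ if it exists. Split $q=q^{\rm near}+q^{\rm far}$, where $q^{\rm near}$ is the part supported on the neighbors of $i$.

The vector $(\mathcal A/d)^mq^{\rm far}$ vanishes on the neighbors of $v$ when $m\le m_0-2$. For larger $m<m_1$, each row of $(\mathcal A/d)^m$ has norm at most $n^{-1/12+o(1)}$, while $|q_{\cdot,l}|\lesssim n^{0.005}$. So the far part contributes at most $n^{-0.07}$ to (4.14) at each neighbor of $v$.

For the near part, $|q^{\rm near}_{\cdot,l}|=|Q_iz_i^l|/d$ and $|q^{\rm near}_{\cdot,l}|_1\lesssim1$. By (4.13) we obtain, for $k_1\le l\le k+1$,
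$$\Big(\sum_{u\sim v,\ u\text{ strong}}w_{u,l}^2\Big)^{1/2}\le C\sqrt d\,e^{-c_0lp/2}+n^{-0.06}+\frac1d\big(\mathcal S\,|Q_iz_i|\big)_l.\tag{4.15}$$
Here $\mathcal S:=\sum_{m\ge0}C^{m+1}d^{-m/2}\mathcal T^{m+1}$ has norm $O(1)$ on $\ell^\infty$ and on $\ell^2$. The last term is absent if $i$ does not exist.

Since $|Q_iz_i^l|\lesssim\sqrt d$, the right side of (4.15) is $O(d^{-1/2})$. This proves the second part of (A$_{k+1}$). It also proves the first part at strong vertices, each of which has a neighbor.

Now let $v=i$ be weak, so that all its neighbors are strong. Square (4.15) and sum over $k_1\le l\le k$. Using (3.1), (4.1), (4.11), the $\ell^2$ bound for $\mathcal S$, and $k\le n^{1.02}$, we find
$$J_i\le o(1)+\frac C{nd^2}\sum_{l\le k}|Q_iz_i^l|^2\le o(1)+\frac{C(1+J_i)}{d^2}.$$
The second inequality is the energy estimate in (4.3). Thus $J_i=o(1)$, and the first estimate in (4.3) gives $w_{i,k+1}\le K$. The induction is complete.

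*Step 4: convergence.* For $k\le k_0$ we have $\|x^k-\bar x\|\lesssim\|\bar x\|$ and $k\lambda/n\lesssim1$. From $k_0$ to $k_2$, Proposition 3.6 applies at every step. Since $\lambda\ge n^{-0.01}$, it gives $\|x^{k_2}-\bar x\|\le1$.

For $k\ge k_2$ we have $1-\gamma_k\le1/n$. If $\|x^k-\bar x\|\le1$, then
$$\|x^{k+1}-\bar x\|\le2\|P_Mx^k-\bar x\|\le2,$$
so both iterates are balanced. Proposition 3.6 therefore applies at all later steps. Single-valuedness is part of Lemma 3.4. The last assertion of the theorem follows from Proposition 2.2(3). ∎

### 4.2 The exact threshold

Fix a probability distribution on $\mathbb R^s$ with bounded support and bounded density. Let $a_1,\dots,a_n,b_1,\dots,b_n$ be independent samples from it, forming the rows of matrices $A$ and $B$. Put $\bar x:=AB^T$.

Reveal the entries of $\bar x$ in an independent, uniformly random order. Let $\Omega_m$ consist of the first $m$ entries, and define
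$$m_*:=\min\{m\mid\text{every row and every column has at least }s\text{ entries in }\Omega_m\}.$$

**Theorem 4.7** (completion at the moment of uniqueness). *For every $m<m_*$, the set $M\cap S$ contains a line through $\bar x$. With probability tending to one, simultaneously for all $m\ge m_*$, Algorithm 4.1 with data on $\Omega_m$ satisfies*
$$\|x^k-\bar x\|\le C\exp(-ck/n^{1.01})\|\bar x\|\qquad\text{for all }k\ge0.$$
*The constants depend only on the distribution.*

*Proof.* If a row has fewer than $s$ observed entries, some nonzero vector in the row space vanishes on them. Any multiple of this vector can be added to the row. Columns are treated in the same way, which proves the first assertion.

By the law of large numbers, with probability tending to one, $A^TA/n$ and $B^TB/n$ are close to a fixed positive definite matrix. Then a multiple of $\bar x$ satisfies (2.1) with a fixed $\Lambda$. Moreover $\lambda_i$ is comparable to $\lambda_{\min}(\sum_{j\sim i}b_jb_j^T)$. The algorithm commutes with scaling.

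Generate the order from independent uniform variables $t_{ij}\in[0,1]$. Put $\Omega(p):=\{(i,j)\mid t_{ij}\le p\}$ and
$$np_0:=\log n-\log\log n,\qquad np_1:=2C_1\log n.$$
With probability tending to one, $\Omega(p_0)$ has an empty row and at least $\frac12n\log n$ elements, while $\Omega(p_1)$ has at least $C_1n\log n$ elements. In particular, $\Omega(p_0)\subset\Omega_{m_*}$.

The law of $\Omega_m$ is that of $\Omega(m/n^2)$ conditioned on having $m$ elements. This condition has probability at least $1/(n^2+1)$. Hence the exceptional events of Theorem 4.2, over all $m\ge\frac12n\log n$, have total probability $O(n^{-2})$. It remains to verify micro-regularity, for a suitable $\eta$, when $m_*\le m\le C_1n\log n$.

*The lower bound on $\lambda$.* A sample from the distribution lies within distance $t$ of a given hyperplane with probability $O(t)$. So $s$ independent samples form a matrix with least singular value at most $t$ with probability $O(t)$. Take $t=Cn^{-0.005}$.

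A vertex of degree at least $400s$ in $\Omega(p_0)$ has $400$ disjoint groups of $s$ neighbors. All of these groups fail with probability $O(n^{-2})$. The expected number of other vertices is $(\log n)^{O(1)}$. For each of those, use its first $s$ neighbors in the order, which are present in $\Omega_{m_*}$. The order is independent of the factors, and $\lambda$ is nondecreasing in $m$. A union bound therefore gives $\lambda\ge n^{-0.01}$ for all $m\ge m_*$, with probability tending to one.

*The number of weak vertices.* In the range of $m$ under consideration, every weak vertex belongs to
$$\mathcal W_0:=\{v\mid\lambda_v(\Omega(p_0))<\eta C_1\log n\}.$$
Choose $\tau$ so large that $\mathbb E\exp(-\tau\langle b_1,\xi\rangle^2)<0.001$ for every unit vector $\xi$.

A vertex has degree $O(\log n)$ except with probability $n^{-2}$. If such a row $i$ belongs to $\mathcal W_0$, then
$$\sum_{j\sim i}\langle b_j,\xi\rangle^2\le C_2\eta\log n$$
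for some $\xi$ in a fixed $\sqrt\eta$-net of the unit sphere. The constant $C_2$ does not depend on $\eta$. Conditional on the factors, this inequality has probability at most
$$\exp\Big(C_2\tau\eta\log n-p_0\sum_j\big(1-e^{-\tau\langle b_j,\xi\rangle^2}\big)\Big).$$

Fix $\eta\le\frac12$ with $C_2\tau\eta<0.001$, and apply the law of large numbers at the finitely many points of the net. For all factors outside a set of probability $o(1)$, each vertex belongs to $\mathcal W_0$ with conditional probability at most $n^{-0.995}$. Markov's inequality gives $|\mathcal W_0|\le n^{0.01}$ with probability tending to one.

*Separation.* Continue to condition on such factors. Two vertices share at most one entry, and removing it can only help both to lie in $\mathcal W_0$. Hence both do so with probability at most $n^{-1.99}/(1-p_0)^2$.

This event is increasing in the variables $t_{ij}$, whereas the presence of a given path in $\Omega(p_1)$ is decreasing. By Harris's inequality [12], the two events are negatively correlated. Put $\ell:=\log n/(3\log(\frac12\log n))$. The expected number of paths of length at most $\ell$ in $\Omega(p_1)$ that join two vertices of $\mathcal W_0$ is at most
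$$Cn\,(np_1)^\ell\,n^{-1.99}=n^{-0.99+1/3+o(1)}\to0.$$
All three conditions of Definition 2.1 hold, and Theorem 4.2 applies. ∎

Counting vertices of degree less than $s$ shows that $m_*\le n(\log n+s\log\log n)$ with probability tending to one. The convex surrogate fails beyond this point.

**Proposition 4.8** (the nuclear norm needs more entries). *Let $s\ge2$ and fix $C_0>0$. With probability tending to one, $\bar x$ does not minimize the nuclear norm over $M$ for any $m\le n(\log n+C_0\log\log n)$.*

*Proof.* A minimizer remains a minimizer when more of its entries are prescribed. It therefore suffices to treat $\Omega(p)$ with $np=\log n+(C_0+1)\log\log n$. With probability tending to one, this set contains all the samples in question.

Since $s\ge2$, some unit vector $\xi$ is orthogonal to a point in the support of the distribution. Fix $t>0$ and $r:=\lceil C_0\rceil+2$. Call row $i$ *poor* if it has exactly $r$ neighbors and each satisfies $|\langle b_j,\xi\rangle|\le t$. Conditional on typical factors, the rows are poor independently, each with probability at least $c_t(\log n)/n$ for some $c_t>0$.

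Fix $s$ balls of positive probability, so small that any choice of one point from each forms a matrix with least singular value at least some $c>0$. The balls do not depend on $t$. With probability tending to one, each ball contains $a_i$ for some poor row $i$.

Suppose that $\bar x$ minimizes the nuclear norm. Then some subgradient $Y$ of that norm at $\bar x$ is supported on the sample. It satisfies $\|Y\|_{op}\le1$ and $Y\bar V=\bar U$. Hence $YB\xi$ lies in the range of $A$ and has norm $|B\xi|$. So $YB\xi=A\xi'$ with $|\xi'|\ge c'$, where $c'>0$ does not depend on $t$. At each poor row,
$$|\langle a_i,\xi'\rangle|=\Big|\sum_{j\sim i}Y_{ij}\langle b_j,\xi\rangle\Big|\le t\sqrt r.$$
Using one poor row from each ball gives $cc'\le t\sqrt{rs}$. This is false for small $t$. ∎

## 5 Conclusion

For random matrix completion with bounded rank, coherence and condition number, the distinction between micro-regularity and macro-regularity drawn in [20] largely disappears. A weak condition at the solution gives convergence from zero, at a rate of the order set by the angle of intersection. For bounded random factors, the sample size needed by alternating projections cannot be reduced by a single entry. For $s\ge2$ it is smaller than the sample size needed by the nuclear norm.

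Our results concern exact projections, noiseless data and the starting point zero. We have not tracked the dependence of the constants on $\Lambda$. It would be of interest to know whether the same exact threshold holds for unbounded factors, or when the condition number grows with $n$. In both cases the first truncation may select spurious directions, and one would have to show that later iterations remove them.
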